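\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bU}{\mathbf U}
\newcommand{\bu}{\mathbf u}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bPsi}{\mathbf\Psi}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Correlation Hub Screening with Growing Sample Size and Degree:\\ The Critical Sample Size for Poisson Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies false discoveries in hub screening, where one of $p$ real or complex Gaussian variables is reported if it has large sample correlation with at least $\delta$ others. The existing theory fixes both $\delta$ and the sample size $m$. We allow every sample size and every degree $2\le\delta\le p/2$, under a block-sparse null hypothesis. When one explicit function of $(p,m,\delta)$ tends to zero, the number of false hubs is asymptotically Poisson, and the resulting formula for the family-wise error rate holds uniformly in the correlation threshold. When it tends to infinity, the same thresholds produce no false hub with probability tending to one. This gives a critical sample size with a sharp constant. For complex data and $\delta=p^\gamma$, $0<\gamma<1$, it is $\gamma\log p/\log\log p$. For fixed $m$ we determine exactly the degrees at which the Poisson formula is valid. The results extend to partial correlations when $m^3\delta\log p=o(p)$.
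\end{abstract}

\section{Introduction}

Sensor arrays, brain recordings and financial markets often supply far more variables than samples. A common summary of such data is a list of \emph{hubs}: variables whose sample correlation, or partial correlation, with at least $\delta$ others has magnitude at least $\rho$. Large sample correlations also arise by chance. To interpret the list, one needs the distribution of the number $N_{\delta,\rho}$ of false hubs.

Hero and Rajaratnam \cite{HR11,HR12} introduced this problem for real data. Firouzi, Wei and Hero \cite{FWH} extended it to complex data in order to screen the Fourier coefficients of time series. Their main result \cite[Theorem 2]{FWH} approximates the mean of $N_{\delta,\rho}$ and gives a Poisson formula for $\Pb(N_{\delta,\rho}>0)$. It fixes $\delta$ and the sample size $m$. The Poisson formula requires a null mean degree of at most one, and its error bound contains $(1-\rho)^{1/2}$, which does not tend to zero once $m$ is of order $\log p$.

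Wei, Rajaratnam and Hero \cite{WRH} later showed, for real data and a wider class of covariances, that the limit at fixed $m$ and $\delta$ is compound Poisson. They also observed that this limit is close to Poisson when $m$ or $\delta$ is large. That is a statement about iterated limits, with $p\to\infty$ first. Growing sample sizes have been treated for $\delta=1$, where the question concerns the largest sample correlation \cite{CJ} or coherence \cite{LRV}.

For independent variables the thresholded correlation graph is a random geometric graph. Large degrees in Euclidean space of fixed dimension $D$ are studied in \cite[Chapter 6]{Pen}. The closest results are due to Otsuka, who found compound Poisson behavior at bounded degrees and Poisson behavior at degrees diverging more slowly than $\log p$ \cite{O1}. The sequel \cite{O2} goes beyond logarithmic degrees. It notes that its key estimate breaks down at degrees of order $(\log p)^D$, and suggests that hubs may cluster there. Hu \cite{Hu} proved dimension-uniform laws on spheres for connectivity, which is governed by small degrees.

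Here $m$ and $\delta$ may both vary with $p$. Theorem~\ref{thm:main} shows that the outcome is governed by the quantity $\Xi$ in \eqref{eq:Xi}. For complex data it has the following consequences.
\begin{itemize}
\item If $m/\log p\to\infty$, the Poisson formula, taken with the exact null mean, holds uniformly over all $\rho$ and all $2\le\delta\le p/2$. No sample size $m=o(\log p)$ has this property. For $\delta\le(\log p)^{O(1)}$, it is enough that $m\to\infty$.
\item If $\delta=o(p)$ exceeds every power of $\log p$, there is a sharp transition at
\[
m_c=\frac{\log\delta}{\log\big(\log p\cdot\log(p/\delta)/\log\delta\big)} .
\]
The hub count is Poisson for $m\ge(1+\epsilon)m_c$ and tends to zero for $m\le(1-\epsilon)m_c$.
\item For fixed $m$, the formula holds if and only if $\delta\to\infty$ and $\delta=o((\log p)^{2m-4})$.
\end{itemize}
In the last item, sufficiency is the counterpart of Otsuka's results, and necessity confirms in our setting the clustering suggested in \cite{O2}. Our gain is in $m$, $\delta$ and $\rho$. We use a quantitative form of the block-sparse null of \cite{FWH}, which does not include every dependence structure allowed at fixed $m$ in \cite{FWH,WRH}.

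Like these earlier papers, we use the Chen--Stein method. Dependency neighborhoods are of little help when $m$ is large, since almost any two vertices can have common neighbors. We compare the hub count instead with the volume of the set of positions at which a new vertex would be a hub. The converse is a rigorous use of the clumping idea of Aldous \cite{Ald}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} proves the estimates on degrees and U-scores, then the main theorem, and then derives the critical sample size. Section~\ref{sec:app} gives the application to significance levels, and Section~\ref{sec:num} a numerical comparison.

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Constants in $O(\cdot)$ may depend on parameters declared fixed. Limits are as $p\to\infty$. We write $^H$ for the conjugate transpose, $d_{TV}$ for total variation distance, and $\E[X;A]$ for $\E[X\one_A]$.

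\section{Correlation Hub Screening}\label{sec:model}

\subsection{Statistical Model}
We observe $m$ independent copies of a Gaussian vector in $\mathbb F^p$ with correlation matrix $\bG$, where $\mathbb F=\mathbb C$ or $\mathbb R$. A complex vector is assumed circularly symmetric about its mean. Put $\beta=1$ for $\mathbb C$ and $\beta=1/2$ for $\mathbb R$. Let $2\le\delta\le p/2$ be an integer, and define
\[
d=\beta(m-2),\qquad L=\log p,\qquad h=\min\{\delta,L\},\qquad \kappa=\min\{d,\log(p/\delta)\}.
\]
We assume $d\ge1$. Note that $\log\delta\le h$.

The null hypothesis $\mathcal H_0$ is that the nonzero off-diagonal entries of $\bG$ lie in $B\times B$ for a set $B$ of $k$ indices, that the largest eigenvalue of $\bG$ is at most a fixed $\alpha\ge1$, and that
\begin{equation}\label{eq:block}
k\,h\,p^{(\alpha-1)/\delta}=o(p).
\end{equation}
Diagonal covariance is the case $B=\emptyset$. For $\delta\ge\log p$, condition \eqref{eq:block} reads $k=o(p/\log p)$.

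\subsection{Screening Procedure}
Let $\mathbf R$ be the sample correlation matrix. The sample partial correlation matrix $\mathbf P$ is the Moore--Penrose inverse of $\mathbf R$, rescaled to have unit diagonal. For $\bPsi\in\{\mathbf R,\mathbf P\}$, join distinct vertices $i,j\in\{1,\dots,p\}$ when $|\psi_{ij}|\ge\rho$. A hub is a vertex of degree at least $\delta$, and $N=N_{\delta,\rho}$ is the number of hubs outside $B$. Vertices in $B$ contribute to degrees. They are not counted in $N$ because they may be true hubs.

\subsection{U-score Representation}
We recall the representation in \cite{HR12,FWH}. Let $[\mathbf X_1,\dots,\mathbf X_p]$ have $m-1$ independent centered Gaussian rows with covariance $\bG$, and put $\bU_i=\mathbf X_i/\|\mathbf X_i\|$. The magnitudes of the entries of $\mathbf R$ are $|\bU_i^H\bU_j|$. When
\[
\mathbf M=\frac{m-1}{p}\sum_{j=1}^p\bU_j\bU_j^H
\]
is invertible, those of $\mathbf P$ are obtained by replacing $\bU_i$ with $\mathbf M^{-1}\bU_i/\|\mathbf M^{-1}\bU_i\|$.

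Each $\bU_i$ has the uniform law $\sigma$ on the unit sphere of $\mathbb F^{m-1}$. For unit vectors $\bu,\bu'$ write
\[
t=|\bu^H\bu'|=\cos\varphi,\qquad s=s(\bu,\bu')=\sin\varphi,\qquad 0\le\varphi\le\pi/2 .
\]
The distance $s$ is the operator norm of $\bu\bu^H-\bu'\bu'^H$, so it obeys the triangle inequality. If $\bu'$ is uniform, then $s^2\sim\mathrm{Beta}(d,\beta)$. Let $v(z)=\Pb(s\le z)$, and define
\[
r=\sqrt{1-\rho^2},\qquad A(\bu)=\{\bu':s(\bu,\bu')\le r\},\qquad q=\sigma(A(\bu))=v(r).
\]
For complex data $q=(1-\rho^2)^{m-2}$, the quantity $P_0$ of \cite{FWH}. Finally, put
\begin{equation}\label{eq:Lambda}
Q=\Pb(\mathrm{Bin}(p-1,q)\ge\delta),\qquad \Lambda=\Lambda(\rho)=pQ .
\end{equation}
If $B=\emptyset$ and $\bPsi=\mathbf R$, then $\E N=\Lambda$ exactly.

\section{Hub Discoveries with Growing Sample Size and Degree}\label{sec:theory}

In Sections~\ref{sec:deg} and~\ref{sec:caps} we assume that $p$ exceeds an absolute constant and that $p^{-2}\le Q\le p^{-3/4}$. This holds eventually whenever $\Lambda$ stays in a compact subset of $(0,\infty)$.

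\subsection{Properties of Vertex Degrees}\label{sec:deg}
Let $S_\nu\sim\mathrm{Bin}(\nu,q)$ and $F_\nu(j)=\Pb(S_\nu\ge j)$. We omit the subscript when $\nu=p-1$. Put
\[
\mu=(p-1)q,\qquad w=3\delta/\mu,\qquad \theta=\sqrt{L/\delta},\qquad a=\E[S-\mu\mid S\ge\delta].
\]
We speak of the \emph{light} case if $\mu\le\delta/8$ and the \emph{heavy} case otherwise.

Two classical facts will be used. The median bound $F_\nu(\lfloor\nu q\rfloor)\ge1/2$ \cite{KB} implies, for $0\le J\le p-1$,
\begin{equation}\label{eq:median}
F_{p-1-J}(j)\le 2F(j+\lfloor Jq\rfloor).
\end{equation}
De Moivre's identity, which follows by telescoping, states that for $1\le j\le\nu$,
\begin{equation}\label{eq:moivre}
j(1-q)\Pb(S_\nu=j)=(\nu-j+1)q\,\Pb(S_\nu=j-1)=\E[S_\nu-\nu q;S_\nu\ge j].
\end{equation}

\begin{lem}\label{lem:one}
\begin{enumerate}
\item[(i)] We have $q<1/2$, $\mu<\delta$, $w\le3eQ^{-1/\delta}$ and $\log(1/q)\asymp\log(p/\delta)$. Moreover $\delta\le2L$ in the light case, and $\delta\ge cL$ in the heavy case.
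\item[(ii)] $F(\delta-j)\le w^jQ$ for all integers $j\ge0$.
\item[(iii)] $a\le C\sqrt{\delta h}$ and $\delta\,\Pb(S=\delta)\le2aQ$.
\item[(iv)] In the heavy case, $\Pb(S_\nu=j-1)\le C\theta F_\nu(j)+Cp^{-3}$ for $3p/4\le\nu\le p-1$ and $j\le\delta$. Also $F(j)\le Qe^{C\theta|\delta-j|}$ for every integer $j$.
\end{enumerate}
\end{lem}

\begin{proof}
Either of $q\ge1/2$ and $\mu\ge\delta$ would give $Q\ge1/2$. Requiring a success in each of $\delta$ disjoint groups of $\lfloor(p-1)/\delta\rfloor$ trials gives the first inequality below, and a union bound gives the second:
\begin{equation}\label{eq:crude}
(1-e^{-\mu/(2\delta)})^\delta\le Q\le(e\mu/\delta)^\delta .
\end{equation}
The bounds on $w$ and $\delta$ follow. We have $q<\min\{1/2,\delta/(p-1)\}$. In the heavy case $q\ge\delta/(8p)$. In the light case $q\ge p^{-3}$ and $\log(p/\delta)\ge L/2$. This proves (i).

By \eqref{eq:moivre}, $\Pb(S=j-1)\le(2\delta/\mu)\Pb(S=j)$ for $j\le\delta$. Thus $F(j-1)\le wF(j)$, which proves (ii). The second claim of (iii) is also immediate from \eqref{eq:moivre}.

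In the light case, \eqref{eq:moivre} gives
\begin{equation}\label{eq:geom}
\Pb(S=j)\le\tfrac14\Pb(S=j-1)\qquad(j\ge\delta),
\end{equation}
so $a\le\delta+1\le C\sqrt{\delta h}$. In the heavy case $h\asymp L$, and Bernstein's inequality gives $\Pb(S_\nu-\nu q>C\sqrt{\delta L})\le p^{-4}$. Hence
\[
\E[S_\nu-\nu q;S_\nu\ge j]\le C\sqrt{\delta L}\,F_\nu(j)+p^{-3}.
\]
This completes (iii). Dividing by $(\nu-j+1)q\ge\delta/32$ gives the first claim of (iv). Since $p^{-3}\le\theta Q$, it follows that $F(j-1)\le(1+C\theta)F(j)$ for $j\le\delta$. This gives the second claim, which is trivial for $j\ge\delta$.
\end{proof}

Under $\Pb_x$, let $(\xi_j,\eta_j)$ be independent pairs of Bernoulli$(q)$ variables with correlation $x$, and let $S_\nu,T_\nu$ be their partial sums. Expansion in products of standardized coordinates (see \cite[Chapter 8]{OD}) gives
\[
\cov_x(f(\xi),g(\eta))=\sum_{I\ne\emptyset}x^{|I|}\hat f(I)\hat g(I).
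\]
So $\Phi_{\nu,j}(x)=\cov_x(\one_{S_\nu\ge j},\one_{T_\nu\ge j})$ is a polynomial with nonnegative coefficients and no constant term. For $0\le x\le1$, let $\Phi(x)$ be its maximum over $\nu\le p-1$ and $j\ge\delta-1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
|\cov_x(\one_{S_\nu\ge i},\one_{T_\nu\ge j})|\le\Phi(|x|)\qquad(\nu\le p-1,\ \ i,j\ge\delta-1).
\end{equation}

\begin{lem}\label{lem:two}
For $0\le x\le1$,
\begin{equation}\label{eq:Phi1}
p^2\Phi(x)\le C\Lambda(\delta/q)\,x\,e^{-ch(1-x)}.
\end{equation}
In the heavy case we also have, with $\tau=L(1-x)$,
\begin{align}
p^2\Phi(x)&\le C\Lambda^2Lx\,e^{CLx},\label{eq:Phi2}\\
\E_x[\,|T-S|\mid S\ge\delta]&\le C(\tau+\sqrt\tau)/\theta.\label{eq:close}
\end{align}
\end{lem}

\begin{proof}
The function $G(x)=\Pb_x(S\ge\delta-1,T\ge\delta-1)$ is a polynomial with nonnegative coefficients, and $G(1)\le wQ$. Also
\begin{equation}\label{eq:chord}
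\Phi(x)\le(x/x')\,G(x')\qquad(0<x\le x'\le1).
\end{equation}
We realize $\Pb_x$ by setting $\eta_j=\xi_j$ with probability $x$ and drawing $\eta_j$ independently otherwise.

Consider the heavy case, where $\theta\le C$. Let $J$ be the number of copied coordinates and $X$ their sum. By \eqref{eq:median} and Lemma~\ref{lem:one}(iv),
\[
G(x)=\E\big[F_{p-1-J}(\delta-1-X)^2\big]\le CQ^2\,\E e^{C\theta|X-Jq|}\le CQ^2e^{CLx}.
\]
The last step holds because $X-Jq$ is a sum of independent centered variables bounded by one, with total variance at most $x\delta$. Taking $x'=\max\{x,1/L\}$ in \eqref{eq:chord} proves \eqref{eq:Phi2}.

We claim that $G(x_0)\le CwQe^{-h/2}$ for a small absolute constant $x_0\le1/8$. In the heavy case this follows from the last display and $Q\le p^{-3/4}$. In the light case,
\[
\E_{x_0}[e^T\mid\xi]\le\exp(2x_0S+2\mu)\le e^{S/4+\delta/4}.
\]
Hence, by \eqref{eq:geom}, $G(x_0)\le e^{1-3\delta/4}\,\E[e^{S/4};S\ge\delta-1]\le Ce^{-\delta/2}F(\delta-1)$. This proves the claim.

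Since $p^2wQ\le C\Lambda\delta/q$, the claim and \eqref{eq:chord} give \eqref{eq:Phi1} for $x\le x_0$. For $x>x_0$ write $x=x_0^b$, where $c(1-x)\le b\le1$. H\"older's inequality gives $G(x)\le G(x_0)^bG(1)^{1-b}$, and \eqref{eq:Phi1} follows again.

Given $\xi$, the variable $T-S$ has mean $(1-x)(\mu-S)$ and variance at most $(1-x)(S+\mu)$. The left side of \eqref{eq:close} is therefore at most $(1-x)a+\sqrt{(1-x)(2\mu+a)}$. Now use $a\le CL/\theta$ and $2\mu+a\le C\delta=CL/\theta^2$.
\end{proof}

\subsection{Properties of U-scores}\label{sec:caps}

\begin{lem}\label{lem:cap}
The function $v(z)z^{-2d}$ is nondecreasing on $(0,1]$ and lies between $c/\sqrt d$ and $1$. Moreover,
\[
d\rho^2\asymp\kappa,\qquad q\ge c\,r^{2d}(\rho\sqrt d)^{2\beta-2},\qquad rv'(r)/v(r)\le Cd .
\]
\end{lem}

\begin{proof}
In the complex case $v(z)=z^{2d}$. In the real case $v'(z)=c_dz^{2d-1}(1-z^2)^{-1/2}$ with $c_d\asymp\sqrt d$. Thus $v(z)z^{-2d}=c_d\int_0^1x^{2d-1}(1-z^2x^2)^{-1/2}dx$, which gives the first assertion. The density of $t$ is then at most $c_d$, so $q<1/2$ forces $d\rho^2\ge c$. By Jensen's inequality,
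\[
q=\frac{c_d}{2}\int_{\rho^2}^1x^{-1/2}(1-x)^{d-1}dx\ge\frac{c_d\,r^{2d}}{2d\sqrt{\rho^2+1/d}}\ge\frac{c\,r^{2d}}{\rho\sqrt d}.
\]
The bound on $rv'(r)/v(r)$ follows.

In both cases put $E=d\log(1/r^2)\ge c$. We have shown that $E\le\log(1/q)\le CE$. So $d\rho^2=d(1-e^{-E/d})\asymp\min\{d,E\}\asymp\kappa$ by Lemma~\ref{lem:one}(i).
\end{proof}

Let $V(\varphi)=\sigma(A(\bu)\cap A(\bu'))$, and define
\[
K=\frac{V(\varphi)-q^2}{q(1-q)},\qquad y=\frac{s\sqrt\kappa}{r}.
\]
The numbers of independent uniform points falling in the two caps have the law $\Pb_K$. We always have $K\ge-2q$. For independent uniform $\bu,\bu'$ we have $\E K=0$, so with Lemma~\ref{lem:cap},
\begin{equation}\label{eq:tails}
\E|K|\le4q,\qquad \Pb(y\le z)\le r^{2d}(z^2/\kappa)^d\le C\sqrt d\,q\,(z^2/\kappa)^d,\qquad \Pb(dt^2>z)\le e^{-z}.
\end{equation}

\begin{lem}\label{lem:overlap}
We have $c\min\{1,y\}\le1-K\le Cy$ and $K\le Ce^{-cy^2}$. If $d\ge\max\{2,\log(1/q)\}$, then also
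\begin{equation}\label{eq:fine}
|K|\le Ce^{-cy^2}(t^2+1/d).
\end{equation}
\end{lem}

\begin{proof}
Project a uniform unit vector onto a two-dimensional $\mathbb F$-subspace containing $\bu,\bu'$. The squared length $R$ of the projection has law $\mathrm{Beta}(2\beta,d-\beta)$, with $R=1$ if $d=\beta$. Its direction is independent and uniform. Angle doubling in the real case, or the Hopf map in the complex case, sends the direction to a uniform point $\omega$ of the unit sphere in $\mathbb R^{2\beta+1}$. Squared moduli of inner products become $(1+\omega\cdot\omega')/2$. The images $\omega_1,\omega_2$ of $\bu,\bu'$ are at angle $2\varphi$, and the caps become $\{\omega\cdot\omega_i\ge\gamma\}$ with $\gamma=2\rho^2/R-1$.

Let $\zeta$ be the coordinate of $\omega$ normal to the plane of $\omega_1,\omega_2$. It is zero in the real case and uniform on $[-1,1]$ in the complex case. Given $R$ and $\zeta$, the caps are arcs of half-angle $\vartheta$, where $\cos\vartheta$ is $\gamma/\sqrt{1-\zeta^2}$ truncated to $[-1,1]$. They overlap in angle $2(\vartheta-\varphi)_++2(\vartheta+\varphi-\pi)_+$. Differentiating gives
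\begin{equation}\label{eq:deriv}
-V'(\varphi)=\pi^{-1}\,\Pb\big(|\gamma|<t\sqrt{1-\zeta^2}\big).
\end{equation}
Hence $K$ is convex and nonincreasing in $\varphi$. Also $K(0)=1$, and $K(\pi/2)\le\E K=0$.

Put $R_\pm=2\rho^2/(1\mp t)$. The event in \eqref{eq:deriv} implies $R_-<R<R_+$. In the real case its probability is therefore at most $(1-R_-)_+^{d-1/2}$. In the complex case we use, for $R_-<R<R_+$,
\[
R^2(t^2-\gamma^2)=(1-t^2)(R-R_-)(R_+-R)\le4\rho^2t\,(R-R_-).
\]
The probability then equals
\[
\E\sqrt{(1-\gamma^2/t^2)_+}\le\frac{2\rho}{\sqrt t}\,\E\frac{\sqrt{(R-R_-)_+}}{R}
=\frac{2\rho}{\sqrt t}\,\frac{\Gamma(3/2)\Gamma(d+1)}{\Gamma(d+1/2)}\,(1-R_-)_+^{d-1/2}.
\]
Let $g=\rho\sqrt d/r$, so that $g\varphi\asymp y$. Since $1-R_-=r^2-\rho^2\tan^2(\varphi/2)$, Lemma~\ref{lem:cap} gives $-K'(\varphi)\le Cgt^{-1/2}e^{-g^2\varphi^2/8}$ in both cases. By convexity,
\[
-K'(\varphi)\le-K'(\varphi/2)\le Cg\,e^{-g^2\varphi^2/32}.
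\]
Integration yields $1-K\le Cy$ and
\begin{equation}\label{eq:gauss}
K\le K-K(\pi/2)\le Ce^{-cy^2}.
\end{equation}
In particular $K(\varphi_0)\le1/2$ for $\varphi_0=\min\{\pi/2,C/g\}$. Convexity and monotonicity now give $1-K\ge\frac12\min\{1,\varphi/\varphi_0\}\ge c\min\{1,y\}$.

Suppose that $d\ge\max\{2,\log(1/q)\}$. Then $r^2\ge1/e$. For $t\le1/2$, the interval $[R_-,R_+]$ has length at most $6\rho^2t$ and lies in $[4\rho^2/3,4\rho^2]$. On it $1-R\le r^2e^{-\rho^2/3}$, and the density of $R$ is at most $d^{2\beta}R^{2\beta-1}(1-R)^{d-2}$. So \eqref{eq:deriv} and Lemma~\ref{lem:cap} give
\[
-K'(\varphi)\le Ct\,(d\rho^2)^{1+\beta}e^{-d\rho^2/3}\le Ct\,e^{-c\kappa}.
\]
Integrate this, and use \eqref{eq:gauss} for $t>1/2$. We obtain
\[
0\le K-K(\pi/2)\le Ct^2e^{-c\kappa s^2}
\]
for all $\varphi$, where we may take $c\le1/2$. Taking expectations and using \eqref{eq:tails} gives $|K(\pi/2)|\le Ce^{-c\kappa}\E[t^2e^{dt^2/2}]\le Ce^{-c\kappa}/d$. Since $y^2\le e\kappa s^2$, this proves \eqref{eq:fine}.
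\end{proof}

\subsection{Number of Hub Discoveries in the High-Dimensional Limit}

The main theorem is stated in terms of
\begin{equation}\label{eq:Xi}
\Xi=\frac{\delta^{1/(2d)}}{\sqrt\kappa}\,\min\Big\{\frac dh,\frac hd\Big\},
\end{equation}
which does not depend on $\rho$ or $\bG$.

\begin{thm}\label{thm:main}
Let $m=m_p$ and $\delta=\delta_p$ be any sequences with $d\ge1$ and $2\le\delta\le p/2$, and assume $\mathcal H_0$. Let $\bPsi=\mathbf R$, or let $\bPsi=\mathbf P$ and assume $m^3\delta h=o(p)$.
\begin{enumerate}
\item[(a)] Suppose $\Xi\to0$. Whenever $\Lambda(\rho_p)\to\lambda\in(0,\infty)$, the count $N_{\delta,\rho_p}$ converges in total variation to $\mathrm{Poisson}(\lambda)$. Furthermore,
\begin{equation}\label{eq:uniform}
\sup_{0\le\rho\le1}\Big|\Pb(N_{\delta,\rho}>0)-\big(1-e^{-\Lambda(\rho)}\big)\Big|\to0 .
\end{equation}
\item[(b)] Suppose $\Xi\to\infty$. Whenever $\Lambda(\rho_p)\to\lambda\in(0,\infty)$, we have $\Pb(N_{\delta,\rho_p}>0)\to0$.
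\item[(c)] If $m$ is fixed, then \eqref{eq:uniform} holds if and only if $\delta\to\infty$ and $\delta=o((\log p)^{2d})$.
\end{enumerate}
\end{thm}

\begin{proof}
Both $\Pb(N>0)$ and $\Lambda$ are monotone in $\rho$, and $\Lambda$ is continuous with range $[0,p]$. So \eqref{eq:uniform} follows from the first assertion of (a), applied to a grid of values of $\lambda$. We assume from now on that $\Lambda\to\lambda\in(0,\infty)$. By passing to subsequences, we may assume that each case distinction below has the same outcome for all $p$. Steps 1--6 treat $B=\emptyset$ and $\bPsi=\mathbf R$. Steps 7 and 8 remove these restrictions.

\medskip\noindent\emph{Step 1: a Stein bound.}
Let $I_1$ indicate that vertex $1$ is a hub. Let $N'$ be the hub count after deleting vertex $1$, and let $N''$ count the neighbors of vertex $1$ of degree exactly $\delta$. Then $N=N'+I_1+N''$. Let $H$ be the set of $\bu$ such that $A(\bu)$ contains at least $\delta$ of $\bU_2,\dots,\bU_p$, and put $W=p\sigma(H)$. Then $p\,\E[I_1\mid\bU_2,\dots,\bU_p]=W$ and $\E W=\Lambda$.

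By \cite[Lemma 1.1.1]{BHJ}, $d_{TV}(N,\mathrm{Poisson}(\Lambda))$ is at most the supremum of $|\E[\Lambda f(N+1)-Nf(N)]|$ over functions with $|f|\le1$ and $|f(j+1)-f(j)|\le\min\{1,1/\Lambda\}$. By symmetry, this expectation equals
\[
\Lambda\E[f(N+1)-f(N'+1)]+\E[(\Lambda-W)f(N'+1)]+p\,\E[I_1(f(N'+1)-f(N))].
\]
Its magnitude is at most $Q+\E N''+\sqrt{\var W}+p\,\E[I_1N'']$. Here
\[
\E N''=(p-1)q\,\Pb(S_{p-2}=\delta-1)=\delta\,\Pb(S=\delta)\le2aQ .
\]
Conditioning on $\bU_1,\bU_2$ and using \eqref{eq:CS} and Lemma~\ref{lem:one}(ii),
\begin{align*}
p\,\E[I_1N'']&=p(p-1)\,\E\big[\Pb_K(S_{p-2}\ge\delta-1,\,T_{p-2}=\delta-1);\,s\le r\big]\\
&\le2\Lambda^2wa/p+2p^2\,\E[\Phi(|K|);s\le r].
\end{align*}
In the light case $w=O(\sqrt p)$ and $a=O(L)$. In the heavy case $w\le24$ and $a=O(\sqrt{pL})$. Therefore
\begin{equation}\label{eq:stein}
d_{TV}(N,\mathrm{Poisson}(\Lambda))\le\sqrt{\var W}+2p^2\,\E[\Phi(|K|);s\le r]+O(L/\sqrt p).
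\end{equation}
By Fubini's theorem $\var W=p^2\,\E\Phi_{p-1,\delta}(K)$. So (a) holds whenever
\[
\mathcal E=p^2\,\E\Phi(|K|)\to0.
\]

\medskip\noindent\emph{Step 2: part (a) for fixed $\delta$.}
Here we use \eqref{eq:stein} directly. By \eqref{eq:crude}, $\mu=O(p^{-1/\delta})$, so $\var W\le p^2Q\,\E|K|=O(p^{-1/\delta})$. By \eqref{eq:Phi1}, the second term of \eqref{eq:stein} is $O(\E[\,|K|\mid s\le r])$. Lemma~\ref{lem:cap} gives $\Pb(s\le r/2\mid s\le r)\le4^{-d}$. Lemma~\ref{lem:overlap} gives $|K|\le Ce^{-c\kappa}+2q$ for $s>r/2$. Thus, uniformly in $m$,
\begin{equation}\label{eq:rate}
d_{TV}(N,\mathrm{Poisson}(\Lambda))=O(p^{-c/\delta}+e^{-cm}).
\end{equation}
For fixed $\delta$, the condition $\Xi\to0$ forces $m\to\infty$.

\medskip\noindent\emph{Step 3: part (a) for $\delta\to\infty$, $\delta=o(p)$.}
Now $q\to0$. Put $\Xi_0=\delta^{1/(2d)}\kappa^{-1/2}\min\{1,d/h\}$. If $d\le h$, then $\Xi_0=\Xi$. If $d>h$, then $\kappa\to\infty$ and $\Xi_0\le\sqrt{e/\kappa}$. So $\Xi_0\to0$. We split $\mathcal E$ at $y_0=\Xi_0^{-1/2}\to\infty$.

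On $\{y\le y_0\}$, Lemma~\ref{lem:overlap} and $K\ge-2q$ give $1-|K|\ge cy/y_0$. For $b>0$, \eqref{eq:tails} gives
\[
\E e^{-by}=\int_0^\infty be^{-bz}\,\Pb(y\le z)\,dz\le C\sqrt d\,q\,\kappa^{-d}(2d/b)^{2d}.
\]
Use either this with $b=ch/y_0$ or the bound on $\Pb(y\le y_0)$. By \eqref{eq:Phi1}, the contribution of $\{y\le y_0\}$ to $\mathcal E$ is at most
\[
\Lambda\,\delta\,\kappa^{-d}\big(Cy_0\min\{1,d/h\}\big)^{2d}=\Lambda\big(C\sqrt{\Xi_0}\big)^{2d}\to0 .
\]

On $\{y>y_0\}$ we have $|K|=o(1)$ uniformly. In the light case, \eqref{eq:Phi1} and $\E|K|\le4q$ bound the contribution of this event by $C\Lambda\delta e^{-c\delta}\to0$. In the heavy case, by \eqref{eq:Phi2}, it remains to prove
\begin{equation}\label{eq:far}
\E\big[L|K|e^{CL|K|};\,y>y_0\big]\to0 .
\end{equation}
If $\delta\le\sqrt p$, the left side is at most $p^{o(1)}q\to0$.

Suppose $\delta>\sqrt p$, so that $h=L$. We claim that eventually
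\begin{equation}\label{eq:dlog}
d\log\kappa\ge L/4 .
\end{equation}
Choose $c_1>0$ such that $(L/d)^{2d}\le p^{1/4}$ for $d\le c_1L$. For such $d$, the inequality $\Xi_0\le1$ gives $\kappa^d\ge\delta(d/L)^{2d}\ge p^{1/4}$. For $d>c_1L$, the claim follows from $\kappa\to\infty$. Since $\kappa\le d$, \eqref{eq:dlog} shows that $d\to\infty$, and hence $\kappa\to\infty$, in both cases.

By \eqref{eq:tails} and \eqref{eq:dlog}, $\Pb(y\le\kappa^{1/4})\le\kappa^{-d/2}\le p^{-1/8}$. The integrand in \eqref{eq:far} is at most $p^{o(1)}$, so we may restrict to $y>\kappa^{1/4}$. If $\log(1/q)>d$, then $\kappa\asymp d\ge L/(4\log L)$, and $L|K|\le L(Ce^{-c\sqrt\kappa}+2e^{-d})\to0$. Otherwise \eqref{eq:fine} and \eqref{eq:dlog} give
\begin{equation}\label{eq:small}
L|K|\le\epsilon_p(1+dt^2)
\end{equation}
with $\epsilon_p=C(\log\kappa)e^{-c\sqrt\kappa}\to0$. As $\Pb(dt^2>z)\le e^{-z}$, this proves \eqref{eq:far}.

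\medskip\noindent\emph{Step 4: part (a) when $\delta/p$ is bounded below.}
This is a heavy case with $\kappa$ and $\log(1/q)$ bounded. For $d\le L$ we have $\delta^{1/(2d)}d/L\ge e^{L/(4d)}d/L\ge1/4$. So $\Xi\to0$ forces $d/L\to\infty$. By \eqref{eq:fine}, inequality \eqref{eq:small} holds everywhere with $\epsilon_p=CL/d$. Then \eqref{eq:Phi2} gives $\mathcal E\to0$.

\medskip\noindent\emph{Step 5: part (b).}
Since $\Xi\le2\delta^{1/(2d)}$, we have $d=o(\log\delta)$. Next, $\Xi\le2\sqrt\delta\,(\log\delta)/h$ gives $h=o(\delta)$. Thus $h=L$ and $\theta\to0$, and we are in the heavy case. Put
\[
s_0=\frac{rd}{L\sqrt\kappa},\qquad \Delta=\frac{bd}{\theta},
\]
where $b\ge1$ is chosen below. Lemma~\ref{lem:cap} and $pr^{2d}\ge\mu\ge\delta/8$ give $p\,v(s_0)\ge(c\,\Xi)^{2d}$.

Let $H^*$ be the set of $\bu$ such that $A(\bu)$ contains at least $\delta-\Delta$ of the $p$ U-scores. By Lemma~\ref{lem:one}(iv), $\E\sigma(H^*)\le\Pb(S\ge\delta-\Delta-1)\le Qe^{Cbd}$. Hence
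\begin{equation}\label{eq:big}
\Pb\big(\sigma(H^*)\ge v(s_0)/2\big)\le2\Lambda\,(Ce^{Cb}/\Xi)^{2d}.
\end{equation}
Call a hub $i$ \emph{exceptional} if $H^*$ covers less than half of the ball of radius $s_0$ about $\bU_i$. Within this ball $y\le d/L\to0$, so $K\ge0$ and $L(1-K)\le Cd$. Given $I_1=1$, by \eqref{eq:close} and Markov's inequality, the expected fraction of the ball about $\bU_1$ lying outside $H^*$ is at most $Cd/(\theta\Delta)=C/b$. The expected number of exceptional hubs is therefore at most $C\Lambda/b$.

If $N>0$, then either some hub is exceptional or the event in \eqref{eq:big} occurs. Taking $b=c\log\Xi$ with $c$ small gives
\[
\Pb(N>0)\le C\Lambda/\log\Xi\to0 .
\]

\medskip\noindent\emph{Step 6: part (c).}
For fixed $d\ge1$, $\Xi$ is of the order of $\delta^{1/(2d)}/h$. So the stated conditions are equivalent to $\Xi\to0$, and they suffice by (a).

Suppose instead that $\Xi$ is bounded below along a subsequence, on which $\delta$ is either constant or tends to infinity. We find $c_0>0$, independent of $\lambda$, such that eventually $\Pb(N\ge2\mid I_1=1)\ge c_0$. This gives
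\[
\Pb(N>0)=\Lambda\,\E[1/N\mid I_1=1]\le\Lambda(1-c_0/2).
\]
Since $1-e^{-\lambda}\ge\lambda(1-\lambda/2)$, it contradicts \eqref{eq:uniform} when $\lambda<c_0$.

Let $\delta$ be constant. Given $\bU_1$ and the labels of its neighbors, their U-scores are independent and uniform in $A(\bU_1)$. By Lemma~\ref{lem:cap}, the first $\delta$ of them lie within $r/2$ of $\bU_1$ with probability at least $(c4^{-d}/\sqrt d)^\delta$. They then form a clique with vertex $1$, so all are hubs.

Let $\delta\to\infty$. Then $h=O(\sqrt\delta)$, so $h=L$, $\theta\to0$, and we are in the heavy case. For a small constant $\eta>0$, define $s_1$ by $(p-1)v(s_1)=\eta$. Eventually $s_1\le r$. Lemma~\ref{lem:cap} gives $(s_1/r)^{2d}=O(\eta/\delta)$. So for $s\le s_1$ we have $\tau=L(1-K)=O(\eta^{1/(2d)}/\Xi)$, with a constant depending only on $d$. The probabilities $\Pb(S=j)$ decrease for $j\ge\delta$. By Lemma~\ref{lem:one}(iii) and \eqref{eq:close}, for every $\Delta>0$,
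\[
\Pb_K(T<\delta\mid S\ge\delta)\le C\theta(\Delta+1)+\frac{C(\tau+\sqrt\tau)}{\theta\Delta}.
\]
Choose $\theta\Delta$ to be a small constant, and then $\eta$ small. The right side is then eventually at most $1/2$.

Let $X$ count the hubs $j\ne1$ with $s(\bU_1,\bU_j)\le s_1$. The event $\{S\ge\delta,T\ge\delta\}$ implies $\{S_{p-2}\ge\delta-1,T_{p-2}\ge\delta-1\}$. Therefore
\[
\E[XI_1]\ge\eta Q/2,\qquad \E[X(X-1)I_1]\le\eta^2F(\delta-2)\le C\eta^2Q .
\]
As $\one_{X\ge1}\ge X-X(X-1)$, we may take $c_0=\eta/4$ for small $\eta$.

\medskip\noindent\emph{Step 7: block-sparse covariance.}
Replace the U-scores in $B$ with fresh independent uniform vectors. Let $\tilde N$ be the total number of hubs in the resulting correlation graph. Steps 1--6 apply to $\tilde N$, so it suffices to prove $\Pb(N\ne\tilde N)\to0$.

We use the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}. If jointly Gaussian centered vectors $\mathbf X_j$ have joint covariance at most $\alpha$ times its block diagonal part, then for nonnegative measurable $f_j$,
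\begin{equation}\label{eq:holder}
\E\prod_jf_j(\mathbf X_j)\le\prod_j\big(\E f_j(\mathbf X_j)^\alpha\big)^{1/\alpha}.
\end{equation}
It applies under $\mathcal H_0$, with complex vectors regarded as real ones.

The new graph has a hub in $B$ with probability at most $kQ\to0$. Fix $i\notin B$ and condition on $\bU_i$. Its degrees in the two graphs are $S_\nu+Y$ and $S_\nu+\tilde Y$. Here $\nu=p-1-k$, and $S_\nu$ is independent of the contributions $Y,\tilde Y$ from $B$. By \eqref{eq:holder}, both $Y$ and $\tilde Y$ satisfy
\begin{equation}\label{eq:mgf}
\E e^{zY}\le\exp\big(kq(e^{\alpha z}-1)/\alpha\big)\qquad(z\in\mathbb R).
\end{equation}
We show that $i$ is a hub in exactly one of the graphs with probability $o(1/p)$. A union bound then finishes the step.

In the light case, Lemma~\ref{lem:one}(ii), the bound $w\ge3$ and \eqref{eq:mgf} give
\[
\Pb(S_\nu<\delta\le S_\nu+Y)\le Q\,\E[w^Y;Y\ge1]\le2Q\big(e^{kqw^\alpha}-1\big).
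\]
The same holds for $\tilde Y$. By Lemma~\ref{lem:one}(i) and \eqref{eq:block}, $kqw^\alpha=O(kh\,p^{(\alpha-1)/\delta-1})\to0$.

In the heavy case put $Y^*=\theta\max\{|Y-kq|,|\tilde Y-kq|\}$. The event in question confines $S_\nu$ to $|Y-\tilde Y|$ consecutive values below $\delta$, starting at $\delta-\max\{Y,\tilde Y\}$. By Lemma~\ref{lem:one}(iv) and \eqref{eq:median}, its probability is at most
\[
CQ\,\E[Y^*e^{CY^*}]+Cp^{-2}.
\]
Since $\theta\le C$ and $kq\theta^2=O(kh/p)\to0$, \eqref{eq:mgf} gives $\E e^{z\theta(Y-kq)}\le1+o(1)$ for each fixed real $z$, and likewise for $\tilde Y$. Thus $Y^*\to0$ in probability, with bounded exponential moments of every order. So $\E[Y^*e^{CY^*}]\to0$.

\medskip\noindent\emph{Step 8: partial correlations.}
Since $m^3\delta h=o(p)$, we can choose $\epsilon\to0$ with $p\epsilon^2/m\to\infty$ and $\epsilon m\sqrt{\delta h}\to0$. For a unit vector $\bu$, the variable $(m-1)|\bu^H\bU_j|^2$ has mean one and, by \eqref{eq:tails}, tail at most $e^{-z/3}$. Inequality \eqref{eq:holder} and a Chernoff bound give
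\[
\Pb\big(|\bu^H(\mathbf M-\mathbf I)\bu|>\epsilon/2\big)\le2e^{-cp\epsilon^2/\alpha}.
\]
A union bound over a $1/4$-net of at most $9^{2m}$ points shows that $\|\mathbf M-\mathbf I\|\le\epsilon$ with probability tending to one.

Put $\chi=(1+\epsilon)/(1-\epsilon)$. The distance $s$ between the directions of two vectors is $\|\mathbf x\wedge\mathbf x'\|/(\|\mathbf x\|\|\mathbf x'\|)$. On the event above, $\mathbf M^{-1}$ multiplies this distance by a factor in $[\chi^{-2},\chi^2]$. The partial correlation graph therefore lies between the correlation graphs with radii $r_\pm=\chi^{\pm2}r$.

Regard $\Lambda$ as a function of the radius. As long as $\Lambda\in[\lambda/2,2\lambda]$, Lemmas~\ref{lem:one}(iii) and~\ref{lem:cap} give
\[
\frac{\partial\log\Lambda}{\partial\log r}=\frac{\delta\,\Pb(S=\delta)}{Q}\cdot\frac{rv'(r)}{v(r)}\le Cd\sqrt{\delta h}=o(1/\epsilon).
\]
By continuity, $r_+<1$ eventually, and $\Lambda$ tends to $\lambda$ at both $r_-$ and $r_+$. Hence $\E[\tilde N(r_+)-\tilde N(r_-)]\to0$, so these two counts agree with $\tilde N(r)$ with probability tending to one. Applying Step 7 at $r_\pm$ gives $\Pb(N\ne\tilde N)\to0$ for $\bPsi=\mathbf P$.
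\end{proof}

For fixed $\delta$ and bounded $\Lambda$, we have $\Lambda\sim p\binom{p-1}{\delta}q^\delta$, which is the null rate used in \cite{FWH}. Part (c) therefore shows that the formula for $\Pb(N_{\delta,\rho}>0)$ in \cite[Theorem 2 and Corollary 2]{FWH} is not correct in general at fixed $m$ and fixed $\delta\ge2$. This agrees with the real-valued findings of \cite{WRH}. For independent variables, \eqref{eq:rate} shows that the limiting error is exponentially small in $m$.

\subsection{Phase Transitions and Critical Sample Size}

The next corollary expresses the conditions of Theorem~\ref{thm:main} in terms of $m$.

\begin{coro}\label{cor:crit}
\begin{enumerate}
\item[(i)] If $m/\log p\to\infty$, then $\Xi\to0$ uniformly in $2\le\delta\le p/2$. If $m=o(\log p)$ and $\delta/p$ is bounded below, then $\Xi\to\infty$.
\item[(ii)] If $m\to\infty$ and $\delta\le(\log p)^b$ for a fixed $b\ge1$, then $\Xi\to0$.
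\item[(iii)] Suppose $\delta=o(p)$ and $\log\delta/\log\log p\to\infty$, and put
\[
m_c=\frac{\log\delta}{\beta\,\Theta},\qquad \Theta=\log\frac{\log p\cdot\log(p/\delta)}{\log\delta}.
\]
For each fixed $\epsilon>0$, we have $\Xi\to0$ if $m\ge(1+\epsilon)m_c$, and $\Xi\to\infty$ if $m\le(1-\epsilon)m_c$.
\end{enumerate}
\end{coro}

\begin{proof}
(i) For $d\ge L$ we have $\Xi\le CL/d$. Under the second hypothesis $\kappa$ is bounded, and $\sqrt\kappa\,\Xi\ge e^{L/(4d)}d/L\to\infty$.

(ii) Here $\kappa\to\infty$. If $d\ge\log\delta$, then $\Xi\le\sqrt{e/\kappa}$. Otherwise $\delta\le h^b$ gives $\sqrt\kappa\,\Xi\le b\,h^{b/(2d)-1}\log h=O(1)$.

(iii) We have $h=L$, $\Theta\to\infty$ and $\Theta\le2\log L$, so $m_c\to\infty$. If $d\ge\log\delta$, then $\Xi\le\sqrt{e/\kappa}\to0$. Otherwise write $d=x(\log\delta)/\Theta$ with $x<\Theta$. The numbers $\log\delta$ and $\log(p/\delta)$ sum to $L$, so their minimum is within a factor of two of their product divided by $L$. It follows that
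\[
2\log\Xi=\frac{\log\delta}{d}-\log\frac{L^2\kappa}{d^2}=\Theta\Big(\frac1x-1\Big)+O(\log\Theta+|\log x|).
\]
This tends to $-\infty$ for $1+\epsilon/2\le x<\Theta$. It tends to $+\infty$ for $x\le1-\epsilon$, because then $1/x-1\ge\max\{\epsilon,|\log x|\}$.
\end{proof}

For $\delta=\lfloor p^\gamma\rfloor$ with $0<\gamma<1$, part (iii) gives $m_c\sim\gamma\log p/\log\log p$ for complex data. Real data need twice as many samples.

\section{Application to Significance Levels}\label{sec:app}

The procedure of \cite{HR12,FWH} for assigning p-values carries over with the rate \eqref{eq:Lambda}. Let $\rho_j(\delta)$ be the $\delta$th largest off-diagonal magnitude in row $j$ of $\bPsi$, and set
\[
pv_\delta(j)=1-\exp\big(-\Lambda(\rho_j(\delta))\big).
\]
This requires no knowledge of $B$. Fix $x\in(0,1)$ and report the variables with $pv_\delta(j)\le x$. A variable outside $B$ is reported exactly when $N_{\delta,\rho}>0$ at the threshold solving $1-e^{-\Lambda(\rho)}=x$. Under the hypotheses of Theorem~\ref{thm:main}, this has limiting probability $x$ if $\Xi\to0$, and limiting probability zero if $\Xi\to\infty$.

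In spectral screening, these statements apply at any frequency where the $m$ Fourier vectors are modeled as independent Gaussian samples. The real case covers the zero and Nyquist frequencies. We do not quantify the error of that model at finite window length.

\section{Numerical Comparison}\label{sec:num}

Table 2 of \cite{FWH} reports average hub counts for independent complex Gaussian variables with $p=1000$, $m=100$ and $\rho=0.28$. We reproduce those figures beside the values of \eqref{eq:Lambda}.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}\hline
$\delta$ & 1 & 2 & 3 & 4\\\hline
simulated in \cite{FWH} & 284 & 45 & 5 & 0\\\hline
predicted in \cite{FWH} & 335 & 56 & 6 & 0\\\hline
$\Lambda$ from \eqref{eq:Lambda} & 284.5 & 44.9 & 4.9 & 0.4\\\hline
\end{tabular}
\end{center}
The comparison concerns only the mean, for which \eqref{eq:Lambda} is also exact at $\delta=1$. It shows that the binomial rate already matters at a mean degree of about $0.33$.

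\section{Conclusion}

We have extended the theory of real and complex hub screening to sample sizes and degrees that vary with the number of variables. The Poisson formula holds uniformly in the correlation threshold when $\Xi\to0$. When $\Xi\to\infty$, hubs occur in rare large clusters and the formula fails. The two regimes meet at an explicit critical sample size. For growing $m$, we have not determined the limit law in the window where $\Xi$ is of order one.

\end{document}
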